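\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wg}{Wg}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Cutoff profiles for the non-Hermitian Haar quantum expander}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cE$ be the average of the conjugations by $d\ge2$ independent Haar distributed unitaries of dimension $N$. We determine, in probability as $N\to\infty$, how the powers $\cE^m$ approach the completely depolarizing channel. For any sequence of degrees, half the diamond distance is $f(d^m/N^2)+o(1)$, where $f$ is an explicit integral against the Marchenko--Pastur law. For fixed $d$, the trace distance to equilibrium from the worst initial state is $f_d(d^m/N)+o(1)$, where $f_d$ is the value of a variational problem on the free group. We have $f_d>f$ everywhere, whereas a deterministic pure state follows the profile $f(d^m/N)$. In particular, for fixed $d$ there are two cutoffs with bounded windows, at times $\log_dN$ and $2\log_dN$.
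\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Notations and distances between channels}

We write $\Tr$ for the trace of a matrix and $\tr$ for its normalized trace. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Scalar products are linear in the second variable. If $\Delta$ is a linear map on $\mathrm M_N(\CC)$, then $\|\Delta\|$ is its norm with respect to $\|\cdot\|_2$. When $\Delta$ preserves self-adjointness, its \emph{diamond norm} is
\[
\|\Delta\|_\diamond=\max\big\{\|(\Delta\otimes\id)(\psi\psi^*)\|_1:\ \psi\in\CC^N\otimes\CC^N,\ \|\psi\|=1\big\}.
\]
The completely depolarizing channel is $\Pi(M)=\tr(M)\Id$.

A \emph{word} $w=w_1\cdots w_m\in[d]^m$ has length $|w|=m$. For unitaries $(U(s))_{s\in[d]}$ we set $U_w=U(w_1)\cdots U(w_m)$. We define $u_w$ in the same way from the generators $(u(s))_{s\in[d]}$ of the free group $\mathbb F_d$, acting on $\ell^2(\mathbb F_d)$ by left translation.

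A permutation $\pi$ of $k$ points has $\#\pi$ cycles and length $|\pi|=k-\#\pi$. We write $\pi\le\alpha$ if $|\pi|+|\pi^{-1}\alpha|=|\alpha|$. This is a partial order. The permutations below $\gamma_k=(1\,2\cdots k)$ are the non-crossing partitions of $[k]$, each block being an increasing cycle \cite{NS}.

\subsection{The mixing problem and previous results}

Let $(U(s))_{s\in[d]}$ be independent Haar distributed unitaries of dimension $N$, with $d\ge2$, and let
\begin{equation}\label{defE}
\cE(M)=\frac1d\sum_{s=1}^dU(s)MU(s)^*,\qquad\text{so that}\qquad \cE^m(M)=\frac1{d^m}\sum_{|w|=m}U_wMU_w^*.
\end{equation}
Following the work of Hastings \cite{H07} on the Hermitian model, Timhadjelt \cite{T} studied this channel through the norm $\|\cE^m-\Pi\|$ of its powers, and showed that it decays at least at the rate $d^{-1/2}$ per step, asymptotically. We ask what the channel $\cE^m$ looks like at the time when it stops being distinguishable from $\Pi$. Without and with a reference system, distinguishability is measured by
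\[
D(m)=\frac12\max_{\|\psi\|=1}\|\cE^m(\psi\psi^*)-\Id/N\|_1,\qquad D_\diamond(m)=\frac12\|\cE^m-\Pi\|_\diamond .
\]
Both are non-increasing in $m$. A pure state is sent to a state of rank at most $d^m$. This fact and the Cauchy--Schwarz inequality give
\begin{equation}\label{easy}
1-\frac{d^m}{N}\le D(m)\le\frac{\sqrt N}2\|\cE^m-\Pi\|,\qquad
1-\frac{d^m}{N^2}\le D_\diamond(m)\le\frac N2\|\cE^m-\Pi\|.
\end{equation}
For fixed $d$, the results of \cite{T}, or the strong convergence theorem of Bordenave and Collins \cite{BC}, therefore show that $D$ and $D_\diamond$ fall from $1$ to $0$ at times $(1+o(1))\log_dN$ and $(2+o(1))\log_dN$. This is the argument of Lubetzky and Peres for Ramanujan graphs \cite{LP}. It says nothing about the shape of the transition. Even with quantitative strong convergence \cite{CGV}, one cannot expect it to give a bounded window, since the large $N$ limit of $d^{m/2}\|\cE^m-\Pi\|$ grows like $\sqrt m$ \cite{KS}. A bounded window is known for the non-backtracking walk on random regular graphs \cite{LS}. Cutoff for quantum channels was introduced in \cite{KRW}, mainly for tensor powers.

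More is known for one step of a channel with many \emph{independent} Kraus operators. Aubrun \cite{A09}, improving \cite{HLSW}, proved that $O(N/\epsilon^2)$ Haar unitaries randomize every state up to an error $\epsilon$. Nechita, Pucha{\l}a, Pawela and \.Zyczkowski \cite{NPPZ} computed the limiting diamond distance from $\Pi$ to a channel whose Choi matrix is a normalized Wishart matrix. Their answer is the function $2f$ below. In our case the $d^m$ Kraus operators are strongly dependent: for $d=2$, the $N^4$ entries of the Choi matrix are functions of $2N^2$ real parameters. Networks made of copies of one Gaussian tensor were studied by Hastings \cite{H17}, for a fixed graph whose edges all have large dimension. Here the network grows with $N$ and $d$ may stay bounded. On the algebraic side, the words of length $2\lceil\log_dN\rceil$ in generic matrices are known to span $\mathrm M_N(\CC)$ \cite{KSp}. To our knowledge, neither the window nor the profile of $D$ or $D_\diamond$ had been determined.

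\subsection{Profiles and main theorems}

For $c>0$, the Marchenko--Pastur law with mean $1$ and variance $1/c$ is
\[
\nu_c=(1-c)_+\,\delta_0+\frac{\sqrt{(4c-(cx-c-1)^2)_+}}{2\pi x}\,\mathrm dx .
\]
Its moments are $M_k(c)=\sum_{\pi\le\gamma_k}c^{-|\pi|}$. Our first profile is
\begin{equation}\label{deff}
f(c)=\frac12\int|x-1|\,\mathrm d\nu_c(x)=\frac2\pi\int_{-1}^1\frac{(1+2s\sqrt c)_+}{c+1+2s\sqrt c}\sqrt{1-s^2}\,\mathrm ds .
\end{equation}
For instance $f(c)=1-c$ for $c\le1/4$, and $f(c)\sim4/(3\pi\sqrt c)$ as $c\to\infty$.

\begin{defi}[Worst-case profile]
For a positive semidefinite matrix $G$ with $\tr G=1$, let $\nu_{c,G}$ be the compound free Poisson law with free cumulants $(c^{1-j}\tr G^j)_{j\ge1}$, and let
\[
\Phi_c(G)=\frac12\int|x-1|\,\mathrm d\nu_{c,G}(x).
\]
For a unit vector $\xi\in\ell^2(\mathbb F_d)$, let $G_\ell(\xi)=(\langle u_v\xi,u_{v'}\xi\rangle)_{v,v'\in[d]^\ell}$. We set
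\[
f_{d,\ell}(c)=\sup_{\|\xi\|=1}\Phi_c(G_\ell(\xi)),\qquad f_d(c)=\sup_{\ell\ge1}f_{d,\ell}(c).
\]
\end{defi}

Note that $\Phi_c(\Id)=f(c)$. The two profiles compare as follows.

\begin{lem}\label{profiles}
The function $f$ is continuous and strictly decreasing from $1$ to $0$. For $d\ge2$, the function $f_d$ is continuous, $f_{d,\ell}$ is non-decreasing in $\ell$, and for all $c>0$,
\[
f(c)<f\Big(\frac{d-1}d\,c\Big)\le f_d(c)\le\min\Big(1,\ \frac3{\sqrt c},\ f(c)+\frac5{\sqrt d}\Big).
\]
\end{lem}

In the following statements $\cE$ is the random channel \eqref{defE} and $N\to\infty$, possibly along a subsequence.

\begin{thm}\label{diamond}
For all sequences $d=d_N\ge2$ and $m=m_N\ge1$,
\[
D_\diamond(m)-f(d^m/N^2)\longrightarrow0\quad\text{in probability.}
\]
\end{thm}

\begin{thm}\label{worst}
Let $d\ge2$ be fixed. For every sequence $m=m_N\ge1$,
\[
D(m)-f_d(d^m/N)\longrightarrow0\quad\text{in probability.}
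\]
\end{thm}

For deterministic inputs we obtain the whole spectral distribution of the output. For $1\le r\le N$, let $\Omega_r=r^{-1/2}\sum_{b\le r}\delta_b\otimes\delta_b\in\CC^N\otimes\CC^r$, where $(\delta_b)$ is the canonical basis, and let
\begin{equation}\label{defJ}
J_{m,r}=Nr\,(\cE^m\otimes\id)(\Omega_r\Omega_r^*).
\end{equation}
The case $r=1$ is a pure input without reference system, and $J_{m,N}$ is the rescaled Choi matrix.

\begin{thm}\label{MP}
Let $d\ge2$, $m\ge1$ and $1\le r\le N$ depend on $N$, with $d^m/(Nr)\to c\in(0,\infty)$. The empirical spectral measure of $J_{m,r}$ converges in probability to $\nu_c$, weakly and in moments. In particular
\[
\frac12\Big\|(\cE^m\otimes\id)(\Omega_r\Omega_r^*)-\frac{\Id}{Nr}\Big\|_1\longrightarrow f(c)\quad\text{in probability.}
\]
If $r=N$, the spectral measure of the partial transpose of $J_{m,N}$ converges in the same sense to the semicircle law with mean $1$ and variance $1/c$. If moreover $c<4$, then with probability tending to one $\cE^m$ is not entanglement breaking.
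\end{thm}

These are the limits known for Wishart matrices; for the partial transpose see \cite{A12}. So in diamond norm the $d^m$ words do as well as $d^m$ independent unitaries, and the maximally entangled input is asymptotically optimal. Without a reference system the situation is different. By Lemma \ref{profiles}, a state adapted to the unitaries mixes strictly more slowly than a deterministic one, but it only gains a bounded number of steps.

\begin{cor}\label{times}
Fix $d\ge2$, $\epsilon\in(0,1)$ and $\eta>0$, and let $f(c_\epsilon)=\epsilon$. Let $t(\epsilon)$ and $t_\diamond(\epsilon)$ be the first times at which $D$ and $D_\diamond$ are at most $\epsilon$. With probability tending to one,
\begin{align*}
\log_d(c_\epsilon N^2)-\eta&\le t_\diamond(\epsilon)\le\log_d(c_\epsilon N^2)+1+\eta,\\
\log_d\Big(\frac{d}{d-1}\,c_\epsilon N\Big)-\eta&\le t(\epsilon)\le\log_d(10N/\epsilon^2)+1 .
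\end{align*}
\end{cor}

\begin{rem}
We have no closed form for $f_d$. Theorem \ref{MP} makes no claim about extreme eigenvalues. In particular we do not prove that the partial transpose is positive for $c>4$.
\end{rem}

\subsection{Proof of Lemma \ref{profiles}}

Since $\nu_c$ has mean $1$, we have $f(c)=\int(x-1)_+\,\mathrm d\nu_c$. The substitution $x=1+c^{-1}+2sc^{-1/2}$ gives \eqref{deff}, where the fraction is $(1-1/x)_+$. For fixed $s$, the quantity $x-1$ is strictly decreasing in $c$ as long as it is positive. The assertions on $f$ follow.

Let $G$ have size $n$, and let $Y_1,\dots,Y_p$ be independent $M\times n$ standard complex Gaussian matrices. When $M\to\infty$ and $np/M\to c$, the mean spectral measure of
\[
W=\frac1{np}\sum_{i=1}^pY_iGY_i^*
\]
converges in moments to $\nu_{c,G}$, by Wick's formula \cite{NS}. Hence $\Phi_c(G)=\lim\frac12\EE\tr|W-\Id|\le1$. It follows that $\Phi_c$ is convex, and that for $c\le c'$,
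\begin{equation}\label{lipPhi}
|\Phi_c(G)-\Phi_c(G')|\le\tfrac12\tr|G-G'|,\qquad|\Phi_c(G)-\Phi_{c'}(G)|\le1-c/c'.
\end{equation}
The second bound is obtained by discarding a proportion $1-c/c'$ of the $Y_i$. It shows that $f_d$ is continuous.

The number $\Phi_c(G)$ depends only on the spectral distribution of $G$. By convexity, it cannot increase when $G$ is replaced by an average of unitary conjugates of $G$. Split $G_{\ell+1}(\xi)$ into blocks according to the first letter. Its block diagonal part is such an average, and it equals $\Id_d\otimes G_\ell(\xi)$. Thus $f_{d,\ell}\le f_{d,\ell+1}$.

Since $1$ lies in the spectrum of $u(1)^*u(2)$, the matrices $G_1(\xi)$ have a singular limit point $G$. Averaging over the unitaries that fix a nonzero vector of its kernel gives $\frac d{d-1}P$, with $P$ a projection of rank $d-1$. The law associated with this matrix is $\nu_{c(d-1)/d}$. This proves the lower bound.

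By duality, Haagerup's inequality \eqref{haagerup} gives $\sum_{|g|=n}|\langle\xi,g\xi\rangle|^2\le(n+1)^2$. Cancelling the longest common prefix of $v$ and $v'$, we obtain
\[
\tr G_\ell(\xi)^2=1+\sum_{t=1}^\ell d^{-t}\sum_{\substack{v,v'\in[d]^t\\ v_1\ne v'_1}}|\langle\xi,u_v^*u_{v'}\xi\rangle|^2\le1+\sum_{t\ge1}\frac{(2t+1)^2}{d^t}\le1+\frac{66}d\le34 .
\]
The variance of $\nu_{c,G}$ is $\tr(G^2)/c$, so $f_d(c)\le\frac12\sqrt{34/c}$. Finally \eqref{lipPhi} with $G'=\Id$ gives $f_d\le f+\frac12\sqrt{66/d}$. \qed

\section{Trace method and Haar integration}

\subsection{Strategy}

For Theorem \ref{MP} we replace the middle letter of each word $w$ by a new Haar unitary $X_w$, which makes the words independent. The device is suggested by the rung cancellations of \cite{H07,T}, where one letter is replaced by an independent unitary. We show that the replacement hardly changes the moments. The terms of the Weingarten expansion that detect it are coded by graphs, and each of them loses a power of $N$ (Sections \ref{coding} and \ref{traces}).

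For Theorem \ref{diamond} we bound the diamond norm through the partial trace of $|J_{m,N}-\Id|$, as in \cite{NPPZ}. Our moment estimates control this partial trace only outside a subspace of small dimension. That subspace is handled with the spectral gap.

Theorem \ref{worst} requires a union bound over exponentially many states, so moments are not enough. We reveal the unitaries along the orbit of a given state until a bounded number of steps remains. Deviations of probability $e^{-O(N)}$ essentially affect only the first steps, and their effect is recorded by the Gram matrix $G_\ell$.

\subsection{Results used in the proofs}

\paragraph{Weingarten formula \cite{CS}, \cite[Theorem 3.2]{CMa}.} Let $\mathcal P$ be a set with $L$ elements, let $w$ be a labelling of $\mathcal P$, and attach an independent Haar unitary $X_\lambda$ to each label $\lambda$. Then
\begin{equation}\label{wein}
\EE\prod_{p\in\mathcal P}(X_{w(p)})_{i_pj_p}\overline{(X_{w(p)})_{i'_pj'_p}}=\sum_{\sigma,\tau}\mathbf 1(i=i'\circ\sigma,\ j=j'\circ\tau)\,\Wg_w(\sigma^{-1}\tau),
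\end{equation}
where $\sigma$ and $\tau$ range over the permutations of $\mathcal P$ that preserve $w$. Here $\Wg_w$ is the product of the Weingarten functions of the level sets of $w$. If $12L^{7/2}\le N^2$, then uniformly in $w$ and $\pi$,
\begin{equation}\label{wgasymp}
\Wg_w(\pi)=N^{-L-|\pi|}\,\mathrm{Moeb}(\pi)\big(1+O(L^{7/2}N^{-2})\big).
\end{equation}
The number $\mathrm{Moeb}(\pi)$ does not depend on $w$, equals $1$ at the identity, and satisfies $|\mathrm{Moeb}(\pi)|\le4^{|\pi|}$.

\paragraph{Strong convergence \cite{CM,BC}.} Fix $d$ and a $*$-polynomial $P$. In probability, $\tr P(U)\to\langle\delta_e,P(u)\delta_e\rangle$ and $\|P(U)\|\to\|P(u)\|$. The convergence of norms also holds when $U(s)$ is replaced by the conjugation by $U(s)$ acting on traceless matrices.

\paragraph{Haagerup's inequality \cite{Ha}.} For complex numbers $z_g$ indexed by the elements of $\mathbb F_d$ of reduced length $n$, we have on $\ell^2(\mathbb F_d)$
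\begin{equation}\label{haagerup}
\Big\|\sum_{|g|=n}z_g\,g\Big\|\le(n+1)\Big(\sum_{|g|=n}|z_g|^2\Big)^{1/2}.
\end{equation}

\paragraph{Pisier's bound \cite[Appendix]{P}.} There is a numerical constant $C$ such that $\EE\|\cE-\Pi\|\le C/\sqrt d$ for all $d$ and $N$.

\paragraph{Concentration \cite[Corollary 17]{MM}.} Let $F$ be a function of independent Haar unitaries of dimension $n$, which is $\kappa$-Lipschitz for the $\ell^2$ sum of the Hilbert--Schmidt distances. Then $\PP(|F-\EE F|\ge t)\le2e^{-nt^2/(12\kappa^2)}$.

\medskip
A weak form of the spectral gap will be enough.

\begin{lem}\label{gap}
Suppose that $d$ is fixed or that $d\to\infty$. There is a constant $C_0$ such that, with probability tending to one, $\|\cE^m-\Pi\|\le C_0d^{-m/3}$ for all $m\ge1$.
\end{lem}

\begin{proof}
We have $\cE^m-\Pi=(\cE-\Pi)^m$ and $\|\cE-\Pi\|\le1$. If $d\to\infty$, Pisier's bound and Markov's inequality give $\|\cE-\Pi\|\le d^{-1/3}$ with probability tending to one. If $d$ is fixed, strong convergence and \eqref{haagerup} give $\|\cE^{36}-\Pi\|\le38d^{-18}\le d^{-12}$ with probability tending to one, and we take $C_0=d^{12}$.
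\end{proof}

\section{Coding the Weingarten expansion}\label{coding}

In this section and the next one, $k\ge1$ and $A\ge1$ are fixed, and the constants $C$ depend only on them. We assume that $N$ is large and that
\begin{equation}\label{range}
d\ge2,\qquad m\ge1,\qquad1\le r\le N,\qquad Nr/A\le d^m\le N^A.
\end{equation}
We set $c=d^m/(Nr)$ and $J=J_{m,r}$. Note that $m\le A\log_2N$. The entries of $J$ are
\[
J_{(a,b),(a',b')}=\frac N{d^m}\sum_{|w|=m}(U_w)_{ab}\overline{(U_w)_{a'b'}},\qquad a,a'\in[N],\quad b,b'\in[r].
\]
For two permutations $\alpha,\beta$ of $[k]$ we consider
\[
\tr_{\alpha,\beta}(J)=N^{-\#\alpha}r^{-\#\beta}\sum_{a\in[N]^k}\sum_{b\in[r]^k}\prod_{i=1}^kJ_{(a_{\alpha(i)},b_{\beta(i)}),(a_i,b_i)} .
\]

\subsection{Positions, links and weights}

Let $\mathcal P=[k]\times[m]$ be the set of \emph{positions}, let $L=km$, and let $\Lambda=[k]\times\{0,\dots,m\}$ be the set of \emph{links}. The first coordinate is the row and the second is the column. The position $p=(i,t)$ lies between the links $p^-=(i,t-1)$ and $p^+=(i,t)$. A $k$-tuple of words is a labelling $w:\mathcal P\to[d]$. Expanding the matrix products gives
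\[
\tr_{\alpha,\beta}(J)=\frac{N^{k-\#\alpha}}{r^{\#\beta}d^{km}}\sum_w\sum_{x,y}\prod_{p\in\mathcal P}U(w(p))_{x(p^-)x(p^+)}\overline{U(w(p))_{y(p^-)y(p^+)}},
\]
where $x,y:\Lambda\to[N]$ satisfy $x(i,0)=y(\alpha(i),0)$ and $x(i,m)=y(\beta(i),m)\in[r]$.

With permutations $\sigma,\tau$ of $\mathcal P$ we associate the permutations of $\Lambda$ defined by
\[
\hat\sigma(p^-)=\sigma(p)^-,\quad\hat\sigma(i,m)=(\beta(i),m),\qquad\check\tau(p^+)=\tau(p)^+,\quad\check\tau(i,0)=(\alpha(i),0).
\]
The constraints of \eqref{wein} and the boundary identifications then read $x=y\circ\hat\sigma=y\circ\check\tau$. So $x$ determines $y$, and $x$ must be constant on the cycles of $\hat\sigma^{-1}\check\tau$. The number of solutions is
\[
I(\sigma,\tau)=N^{n_0}r^{n_1},
\]
where $n_1$ counts the cycles of $\hat\sigma^{-1}\check\tau$ that meet column $m$ and $n_0$ counts the others. Therefore
\begin{equation}\label{expansion}
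\EE\tr_{\alpha,\beta}(J)=\frac{N^{k-\#\alpha}}{r^{\#\beta}d^{km}}\sum_{\sigma,\tau}I(\sigma,\tau)\sum_{w:\ w\circ\sigma=w\circ\tau=w}\Wg_w(\sigma^{-1}\tau).
\end{equation}
The inner sum has $d^{o(\sigma,\tau)}$ terms, where $o(\sigma,\tau)$ is the number of orbits of the group generated by $\sigma$ and $\tau$. In view of \eqref{wgasymp}, we define the \emph{weight}
\[
\omega(\sigma,\tau)=N^{k-\#\alpha-L-|\sigma^{-1}\tau|}\;r^{-\#\beta}\;d^{\,o(\sigma,\tau)-km}\;I(\sigma,\tau).
\]
Multiplying $\sigma$ or $\tau$ by a transposition splits one cycle of $\hat\sigma^{-1}\check\tau$ or merges two, and so multiplies $I$ by at most $N$. Also $o(\sigma,\tau)\le\min(\#\sigma,\#\tau)$. Hence
\begin{equation}\label{domination}
\omega(\sigma,\tau)\le\min\big(\omega(\sigma,\sigma),\omega(\tau,\tau)\big).
\end{equation}

Although there are $(L!)^2$ pairs, a sum of weights is controlled by its largest term.

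\begin{lem}\label{counting}
For every non-empty set $\mathcal S$ of pairs $(\sigma,\tau)$,
\[
\sum_{(\sigma,\tau)\in\mathcal S}4^{|\sigma^{-1}\tau|}\omega(\sigma,\tau)\le(\ln N)^C\Big(\max_{\mathcal S}\omega+N^{-2}\Big).
\]
\end{lem}

\begin{proof}
Let $g=|\hat\sigma^{-1}\check\tau|+|\sigma^{-1}\tau|$. Since $I(\sigma,\tau)\le N^{k(m+1)-|\hat\sigma^{-1}\check\tau|}$, we have $\omega(\sigma,\tau)\le N^{2k-g}$.

For each row $i$, list the values $\sigma(i,1),\tau(i,1),\sigma(i,2),\tau(i,2),\dots$ If $\sigma$ and $\tau$ agree at $(i,t)$, then $\tau(i,t)$ is determined by the preceding entry. If $\hat\sigma$ and $\check\tau$ agree at the link $(i,t)$ with $0<t<m$, then $\sigma(i,t+1)^-=\tau(i,t)^+$, so $\sigma(i,t+1)$ is determined by the preceding entry. A permutation of length $j$ moves at most $2j$ points. Thus it is enough to specify the places and values of $2g+k$ of the $2L$ entries, and at most $(2L^2)^{2g+k}$ pairs have a given $g$.

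We bound $\omega$ by $\max_{\mathcal S}\omega$ when $g<2k+2$, and by $N^{2k-g}$ otherwise. Since $L=O(\ln N)$, the second part is a geometric series of ratio $16L^4/N\le1/2$. The result follows.
\end{proof}

\subsection{The graph of a permutation}

Let $t_0=\lceil m/2\rceil$.

\begin{defi}
A permutation $\sigma$ of $\mathcal P$ is \textbf{aligned} if for every row $i$ there is a row $j$ such that $\sigma(i,t_0)=(j,t_0)$, and $(i,t)$ and $(j,t)$ lie in the same cycle of $\sigma$ for every $t\in[m]$.
\end{defi}

\begin{lem}\label{key}
For every $\sigma$ we have $\omega(\sigma,\sigma)\le A^k$. If $\sigma$ is not aligned, then
\[
\omega(\sigma,\sigma)\le A^k\max\big((Nr)^{-1},d^{-m/2}\big).
\]
\end{lem}

\begin{proof}
Choose any order on the rows, and read the positions row after row, from left to right. A position is \emph{new} if it is the first one read in its cycle of $\sigma$. Let $E=\#\sigma$ be the number of new positions, and let $b$ be the number of rows containing one. Then $E\le bm$. Set $\chi=0$ if every cycle of $\sigma$ lies in a single column and the new positions of each row are consecutive. Otherwise set $\chi=1$. The numbers $b$ and $\chi$ do not depend on $\alpha$ or $\beta$.

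Define a directed multigraph $\Gamma$ as follows. Its vertices are the orbits of the group generated by $\hat\sigma$ and $\check\sigma$ on $\Lambda$; let $V$ be their number. Its edges are the cycles of $\sigma$, the cycle of $p$ going from the orbit of $p^-$ to the orbit of $p^+$. Each row traces a path of length $m$, and these paths cover $\Gamma$. They have at most $\#\alpha$ different initial vertices and at most $\#\beta$ different final vertices.

\medskip\noindent\emph{Step 1: we show that}
\begin{equation}\label{euler}
E-V\ge b+\chi-\#\alpha-\#\beta .
\end{equation}
We count coincidences, as Broder and Shamir did for random permutations \cite{BS}. Start from the $V_0\le\#\alpha+\#\beta$ initial and final vertices, and add the edges in reading order. When an edge is added its origin is already present. Call the edge \emph{closing} if its end is also already present. Then $E-V$ is the number of closing edges minus $V_0$. The last new edge of a row is closing, because its end is either a final vertex or the origin of an edge that is not new. Hence $E-V\ge b-\#\alpha-\#\beta$.

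Suppose that equality holds; we must show that $\chi=0$. No initial vertex is then a final vertex, and each of the $b$ rows has exactly one closing edge. A new edge that is not closing leads to a fresh vertex, so it is followed by another new edge. The new positions of a row are therefore consecutive.

We now construct, row by row, a height function $H$ on the vertices. It equals $0$ at initial vertices and $m$ at final vertices, and it increases by $1$ along every edge. Suppose that $H$ has been defined for the earlier rows, and that the current row has $j\ge1$ new edges. They form a chain that starts at an old vertex $v$, passes through fresh vertices, and ends at a vertex $v'$. The vertex $v'$ is old, since otherwise the path would stay among the fresh vertices and never reach a final vertex. Hence the path consists of old edges and of some number $j'\ge1$ of complete traversals of the chain. Computing the variation of $H$ along the path gives
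\[
m=m+j'\big(H(v')-H(v)-j\big).
\]
So $H(v')-H(v)=j$, and $H$ extends to the chain. Once $H$ is defined everywhere, the edge at position $(i,t)$ ends at height $t$. Every cycle of $\sigma$ thus lies in one column, and $\chi=0$. This proves \eqref{euler}.

\medskip\noindent\emph{Step 2: the number of indices.}
The genus of the hypermap defined by two permutations is non-negative, that is,
\[
\#\hat\sigma+\#\check\sigma+\#(\hat\sigma^{-1}\check\sigma)\le|\Lambda|+2V.
\]
Here $\#\hat\sigma=E+\#\beta$ and $\#\check\sigma=E+\#\alpha$. With \eqref{euler} this gives
\begin{equation}\label{loops}
n_0+n_1\le k(m+1)+\#\alpha+\#\beta-2(b+\chi).
\end{equation}
Every connected component of $\Gamma$ contains an initial vertex, so we also have $E-V\ge-\#\alpha$. This gives $n_0+n_1\le k(m+1)+\#\alpha-\#\beta$. Averaging the two bounds, we get for every $\beta$
\[
n_0+n_1\le k(m+1)+\#\alpha-b-\chi .
\]
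Let $\zeta$ be the permutation $\hat\sigma^{-1}\check\sigma$ obtained for $\beta=\id$. For general $\beta$ it is $\beta^{-1}\zeta$, with $\beta$ acting on column $m$. Thus $n_0$ does not depend on $\beta$, and $n_1=k$ when $\beta$ is the first return map of $\zeta$ to column $m$. It follows that
\begin{equation}\label{loops0}
n_0\le km+\#\alpha-b-\chi .
\end{equation}
Write $I(\sigma,\sigma)=(N/r)^{n_0}r^{n_0+n_1}$. By \eqref{loops} and \eqref{loops0},
\[
\omega(\sigma,\sigma)\le(Nr)^{k-b-\chi}d^{E-km}=c^{\,b-k}(Nr)^{-\chi}d^{E-bm}\le A^k(Nr)^{-\chi}d^{E-bm}.
\]
This proves the first assertion.

\medskip\noindent\emph{Step 3: permutations that are not aligned.}
Let $i$ be a row for which the definition fails, and let $\sigma(i,t_0)=(j,t)$. If $t\ne t_0$ then $\chi=1$ and we are done. Otherwise $j\ne i$, and we choose an order that begins with the rows $i$ and $j$. We may assume $\chi=0$. In some column the positions of rows $i$ and $j$ lie in different cycles. As cycles stay in one column, row $j$ has a new position. Its new positions are consecutive and do not include $(j,t_0)$, so there are at most $\max(t_0-1,m-t_0)\le m/2$ of them. Therefore $E\le bm-m/2$.
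\end{proof}

\section{Computations of traces}\label{traces}

\begin{prop}\label{moments}
Under \eqref{range}, for all permutations $\alpha,\beta$ of $[k]$,
\[
\Big|\EE\tr_{\alpha,\beta}(J)-\sum_{\pi\le\alpha}c^{-|\pi|}\,r^{|\beta|-|\pi|-|\pi^{-1}\beta|}\Big|\le\frac{(\ln N)^C}{\sqrt{Nr}} .
\]
\end{prop}

\begin{proof}
Let $(X_v)_{v\in[d]^m}$ be independent Haar unitaries, independent of the $U(s)$, and set
\[
\widetilde U_v=U(v_1)\cdots U(v_{t_0-1})\,X_v\,U(v_{t_0+1})\cdots U(v_m).
\]
Define $\widetilde J$ from the $\widetilde U_v$ as $J$ is defined from the $U_v$. Formula \eqref{expansion} holds for $\widetilde J$ if, in the inner sum, the invariance condition and the Weingarten function refer to a finer labelling $\widetilde w$. This labelling agrees with $w$ outside column $t_0$, and $\widetilde w(i,t_0)$ is a new symbol that records the whole word of row $i$.

A permutation that preserves $\widetilde w$ preserves $w$. By definition, an aligned permutation that preserves $w$ also preserves $\widetilde w$. So if $\sigma$ and $\tau$ are both aligned, the two inner sums run over the same $w$. By \eqref{wgasymp}, the two contributions of $(\sigma,\tau)$ then differ by $O(L^{7/2}N^{-2})\,4^{|\sigma^{-1}\tau|}\omega(\sigma,\tau)$. For any other pair, both contributions are $O(4^{|\sigma^{-1}\tau|}\omega(\sigma,\tau))$, and $\omega(\sigma,\tau)\le A^{k+1}(Nr)^{-1/2}$ by \eqref{domination} and Lemma \ref{key}. Lemma \ref{counting} now gives
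\[
|\EE\tr_{\alpha,\beta}(J)-\EE\tr_{\alpha,\beta}(\widetilde J)|\le(\ln N)^C(Nr)^{-1/2}.
\]

Conditioning on the $U(s)$ shows that the $\widetilde U_v$ are independent Haar unitaries. We can therefore compute $\EE\tr_{\alpha,\beta}(\widetilde J)$ a second time, from \eqref{expansion} with $d^m$ letters and words of length $1$. Now $\sigma$ and $\tau$ are permutations of $[k]$, and the weight is
\[
N^{|\alpha|-|\sigma^{-1}\alpha|}\;r^{|\beta|-|\tau^{-1}\beta|}\;(d^m)^{o(\sigma,\tau)-k}\;N^{-|\sigma^{-1}\tau|}.
\]
Since $k-o(\sigma,\tau)\ge\max(|\sigma|,|\tau|)$, the third factor is at most $A^kN^{-|\sigma|}r^{-|\tau|}$. By the triangle inequality, the weight is $O(1/N)$ unless $\sigma=\tau=\pi$ with $\pi\le\alpha$. In that case it equals $c^{-|\pi|}r^{|\beta|-|\pi|-|\pi^{-1}\beta|}$. We conclude with \eqref{wgasymp}.
\end{proof}

\begin{rem}
For $k=2$, $r=N$ and $\alpha=\beta=\gamma_2$, the number $\tr_{\alpha,\beta}(J)$ is the trace of $\cE^{*m}\cE^m$. This is the quantity $\mathrm E_1$ on which the eigenvalue bound of \cite{T} rests.
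\end{rem}

\section{Proof of Theorem \ref{MP}}

Let $c_N=d^m/(Nr)$, and let $\gamma_k^{(2)}=(1\cdots k)(k+1\cdots2k)$. We have
\[
\tr_{\gamma_k,\gamma_k}(J)=\tr J^k,\qquad\tr_{\gamma_k^{(2)},\gamma_k^{(2)}}(J)=(\tr J^k)^2 .
\]
By Proposition \ref{moments}, their expectations are $M_k(c_N)+o(1)$ and $M_k(c_N)^2+o(1)$. Hence $\tr J^k\to M_k(c)$ in probability for every $k$. Since $\nu_c$ has compact support, it follows that $\tr\varphi(J)\to\int\varphi\,\mathrm d\nu_c$ in probability for every continuous $\varphi$ of polynomial growth. The choice $\varphi(x)=|x-1|/2$ gives the trace distance.

Let $r=N$. The $k$-th moment of the partial transpose is $\tr_{\gamma_k,\gamma_k^{-1}}(J)$. Its expectation tends to the sum of $c^{-|\pi|}$ over the $\pi$ lying below both $\gamma_k$ and $\gamma_k^{-1}$. These are the non-crossing partitions into singletons and pairs, so the limit is the $k$-th moment of the stated semicircle law. The variance tends to zero as above. For $c<4$ this law gives positive mass to $(-\infty,0)$. The Choi matrix of an entanglement breaking channel is separable, and so has a positive partial transpose. This proves the last assertion. \qed

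\section{Proof of Theorem \ref{diamond}}

Passing to subsequences, we may assume that $c_N=d^m/N^2\to c\in[0,\infty]$, and that $d$ is fixed or tends to infinity. If $c=0$, the result follows from \eqref{easy}. If $d^m>N^4$, it follows from \eqref{easy} and Lemma \ref{gap}. We may thus assume \eqref{range} with $r=N$. When $c=\infty$ we put $\nu_\infty=\delta_1$ and $f(\infty)=0$; the proof of Theorem \ref{MP} covers this case too.

Let $\Delta=\cE^m-\Pi$ and $J=J_{m,N}$. Every vector of $\CC^N\otimes\CC^N$ has the form $\psi_a=\sqrt N(\Id\otimes a)\Omega_N$ with $a\in\mathrm M_N(\CC)$, and $\|\psi_a\|=\|a\|_2$. We have
\begin{equation}\label{choi}
(\Delta\otimes\id)(\psi_a\psi_b^*)=\frac1N(\Id\otimes a)(J-\Id)(\Id\otimes b^*).
\end{equation}
The choice $a=b=N^{-1/2}\Id$ gives $\|\Delta\|_\diamond\ge\tr|J-\Id|$, which tends to $2f(c)$ in probability.

For the upper bound, let $Z_k=(\tr\otimes\id)(J^k)\in\mathrm M_N(\CC)$. Then $\tr Z_k=\tr J^k$ and $\tr Z_k^2=\tr_{\gamma_k^{(2)},\gamma_{2k}}(J)$. Since $\gamma_k^{(2)}\le\gamma_{2k}$, Proposition \ref{moments} shows that their expectations are $M_k(c_N)$ and $M_k(c_N)^2$, up to $(\ln N)^C/N$. Therefore
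\begin{equation}\label{partial}
\EE\|Z_k-M_k(c_N)\Id\|_2^2\le(\ln N)^C .
\end{equation}

Fix $\epsilon>0$. There is a polynomial $p$ such that $p(x)\ge|x-1|$ on $\mathbb R$ and $\int p\,\mathrm d\nu_c\le2f(c)+\epsilon$. Indeed, if $\nu_c$ is supported in $[-R,R]$, approximate $|x-1|$ from above on $[-3R,3R]$ and add a high even power of $x/(2R)$. Let $Z=(\tr\otimes\id)(p(J))$, and let $P$ be the spectral projection of $Z$ for the interval $(2f(c)+3\epsilon,\infty)$. By \eqref{partial}, the expected rank of $P$ is at most a power of $\ln N$. So with probability tending to one,
\[
\operatorname{rank}P\le N^{1/6}\qquad\text{and}\qquad\|\Delta\|=O(N^{-2/3}),
\]
the second bound coming from Lemma \ref{gap}.

On this event, let $\|a\|_2=1$, and write $a=a_0+a_1$ with $a_1=aP$. By \eqref{choi},
\[
\|(\Delta\otimes\id)(\psi_{a_0}\psi_{a_0}^*)\|_1\le\frac1N\Tr\big[(\Id\otimes a_0^*a_0)\,|J-\Id|\big]\le\Tr(a_0^*a_0Z)\le2f(c)+3\epsilon .
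\]
Again by \eqref{choi}, each of the three matrices $(\Delta\otimes\id)(\psi_{a_i}\psi_{a_j}^*)$ with $(i,j)\ne(0,0)$ has rank at most $N^{7/6}$. Its Hilbert--Schmidt norm is at most $\|\Delta\|$, so its trace norm is $O(N^{7/12-2/3})=o(1)$. These bounds are uniform in $a$. Hence $\|\Delta\|_\diamond\le2f(c)+3\epsilon+o(1)$. \qed

\section{Proof of Theorem \ref{worst} and Corollary \ref{times}}

In this section $d$ is fixed. For a unit vector $\psi\in\CC^N$ we set
\[
D_\psi=\tfrac12\|\cE^m(\psi\psi^*)-\Id/N\|_1,\qquad G_\ell(\psi)=(\langle U_v\psi,U_{v'}\psi\rangle)_{v,v'\in[d]^\ell}.
\]
The main step is to show that, for all states at once, the first steps determine the distance at time $m$.

\begin{prop}\label{uniform}
Suppose that $d^m/N\to c\in(0,\infty)$, and let $\eta\in(0,1)$. For every large enough fixed $\ell$, with probability tending to one,
\[
\sup_{\|\psi\|=1}|D_\psi-\Phi_c(G_\ell(\psi))|\le4\eta .
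\]
\end{prop}

By \eqref{lipPhi}, both terms are $1$-Lipschitz functions of $\psi$. So it is enough to prove the bound $2\eta$ on an $\eta$-net of cardinality at most $(3/\eta)^{2N}$. Fix $R\ge1$ with $e^R>(3/\eta)^2$. We will choose $\ell$ large, then an integer $q\ge\ell$ large, and finally let $N\to\infty$. Set
\[
n=m-q,\qquad\delta=d^n/N\longrightarrow cd^{-q}.
\]
We may assume $\delta\le1/4$. Below, $C$ denotes numerical constants.

With probability tending to one, every unit vector $\psi$ satisfies
\begin{equation}\label{good}
\|G_\ell(\psi)\|\le(\ell+2)^2,\qquad\|\cE^n(\psi\psi^*)\|\le N^{-1/4}.
\end{equation}
Indeed, $\|G_\ell(\psi)\|$ is at most the maximum of $\|\sum_vz_vU_v\|^2$ over unit vectors $z\in\CC^{d^\ell}$. The first bound thus follows from strong convergence, compactness and \eqref{haagerup}. The second follows from Lemma \ref{gap}. It remains to prove that for a fixed $\psi$ and large $N$,
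\begin{equation}\label{goal}
\PP\big(\eqref{good}\text{ holds and }|D_\psi-\Phi_c(G_\ell(\psi))|>2\eta\big)\le2e^{-RN}.
\end{equation}
By unitary invariance, this probability does not depend on $\psi$.

\subsection{Revealing the orbit of a state}

We orthonormalize the orbit of $\psi$ while revealing it, as is done in \cite{KN} for one unitary and in \cite{Au} for free groups. List the words of length at most $n$ by increasing length. There are at most $2d^n\le N/2$ of them. Put $e_\emptyset=\psi$. When the word $sw$ comes up, with $s\in[d]$, reveal $U(s)e_w$. Let $\theta_{sw}$ be the squared norm of its projection on the span of the vectors constructed so far, and let $e_{sw}$ be its normalized orthogonal component. The vectors $e_w$ are orthonormal, and
\begin{equation}\label{step}
\|U(s)e_w-e_{sw}\|^2=2-2\sqrt{1-\theta_{sw}}\le2\theta_{sw}.
\end{equation}

At each stage, the $U(s)$ are conditionally independent, and each is uniform among the unitaries taking the revealed values. Suppose that $j$ vectors have been constructed and that $j_s$ values of $U(s)$ have been revealed. These values lie in the span of the $j$ vectors, and $U(s)e_w$ is a uniform unit vector orthogonal to them. So $\theta_{sw}$ has conditional law $\mathrm{Beta}(j-j_s,N-j)$. Its $p$-th moment is at most $j(j+1)\cdots(j+p-1)(2/N)^p$, and hence the conditional expectation of $e^{N\theta_{sw}/4}$ is at most $2^j$. For $t\le n$ this gives
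\[
\EE\exp\Big(\frac N4\sum_{1\le|w|\le t}\theta_w\Big)\le2^{4d^{2t}}.
\]
By Markov's inequality, outside an event of probability $ne^{-2RN}\le e^{-RN}$,
\begin{equation}\label{overlaps}
\sum_{1\le|w|\le t}\theta_w\le8R+\frac{16d^{2t}}N\qquad\text{for all }t\le n .
\end{equation}

Let $\cF$ be the $\sigma$-algebra generated by all the revealed vectors. For $|v|\le n$, the vector $U_v\psi$ is $\cF$-measurable and lies in the span of $(e_x)_{|x|\le|v|}$. In particular the events \eqref{good} and \eqref{overlaps} belong to $\cF$. From now on we condition on $\cF$ and assume that both hold. All probabilities and expectations are conditional, and all estimates are uniform on these events.

Let $V$ be the span of $(e_w)_{|w|<n}$, so that $\dim V\le d^n$, and let $W_s=U(s)V$. The restrictions $U(s):V^\perp\to W_s^\perp$ are independent Haar isometries. With $\rho=\cE^n(\psi\psi^*)$ we have $D_\psi=\frac12\|\cE^q(\rho)-\Id/N\|_1$. For unitaries $S$ and $S'$,
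\[
\|S\rho S^*-S'\rho S'^*\|_1\le2\|\rho\|^{1/2}\|S-S'\|_2 .
\]
By \eqref{good}, $D_\psi$ is thus a $qN^{-1/8}$-Lipschitz function of the restrictions. Concentration gives
\[
\PP(|D_\psi-\EE D_\psi|>\eta)\le2e^{-\eta^2N^{5/4}/(24q^2)}\le e^{-RN}
\]
for large $N$. So \eqref{goal} reduces to the estimate
\begin{equation}\label{mean}
|\EE D_\psi-\Phi_c(G_\ell(\psi))|\le\eta .
\end{equation}

\subsection{Comparison with a Gaussian matrix}

Let $U'(s)$ be Haar unitaries on $\CC^N$, independent of each other and of $\cF$. By invariance, we can realize $U(s):V^\perp\to W_s^\perp$ as the unitary part in the polar decomposition of $T_s=(\Id-P_{W_s})U'(s)|_{V^\perp}$. Since $(1-t)^2\le1-t^2$ on $[0,1]$, every $y\in V^\perp$ satisfies $\|U(s)y-T_sy\|\le\|P_{W_s}U'(s)y\|$. It follows that for every $y\in\CC^N$,
\begin{equation}\label{coupling}
\|U(s)y-U'(s)y\|\le2\|P_{W_s}U'(s)y\|+4\|P_Vy\| .
\end{equation}
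Extend the family $(e_w)$ to all words of length at most $m$ by setting $e_{aw}=U'_ae_w$ for $|w|=n$ and $|a|\le q$. For $1\le t\le m$, let
\[
\varepsilon_t^2=\EE\sum_{s\in[d]}\sum_{|x|=t-1}\|U(s)e_x-e_{sx}\|^2 .
\]
We claim that for large $N$,
\begin{equation}\label{eps}
\varepsilon_t^2\le C(R+d^{2t}/N)\quad(t\le n),\qquad\varepsilon_t^2\le C\delta d^t\quad(t>n).
\end{equation}
The first bound follows from \eqref{step} and \eqref{overlaps}. For the second, let $|w|=n$ and $1\le|a|\le q$. The law of $U'_ae_w$ is invariant under the unitaries that fix $e_w$, and
\[
\EE|\langle e_w,U'_ae_w\rangle|^2=\frac{N+\EE|\Tr U'_a|^2}{N(N+1)}\longrightarrow0 .
\]
So $\EE\|Pe_{aw}\|^2\le o(1)+d^n/(N-1)\le2\delta$ for $P=P_V$ and for $P=P_{W_s}$. Also $P_Ve_w=0$. The second bound now follows from \eqref{coupling}.

For $|v|=\ell$, write $U_v\psi=\sum_{|x|\le\ell}B_{xv}e_x$. Then $B^*B=G_\ell(\psi)$, so $\|B\|\le\ell+2$. For $0\le j\le m-\ell$ we approximate $U_{yv}\psi$, where $|y|=j$, by
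\[
\phi_{y,v}=\sum_{|x|\le\ell}B_{xv}e_{yx},\qquad\text{with error}\qquad z_j^2=d^{-j-\ell}\,\EE\sum_{|y|=j}\sum_{|v|=\ell}\|U_{yv}\psi-\phi_{y,v}\|^2 .
\]
We have $z_0=0$ and
\[
U_{syv}\psi-\phi_{sy,v}=U(s)(U_{yv}\psi-\phi_{y,v})+\sum_xB_{xv}\big(U(s)e_{yx}-e_{syx}\big).
\]
Therefore $z_j\le z_{j-1}+\|B\|d^{-(j+\ell)/2}\sum_{t=j}^{j+\ell}\varepsilon_t$. Summing over $j$ and using \eqref{eps}, we obtain
\begin{equation}\label{err1}
z_{m-\ell}\le C\ell\sum_{t=1}^m\varepsilon_t\,d^{-\max(t,\ell)/2}\le C\big(\sqrt R\,\ell^2d^{-\ell/2}+\ell q\sqrt\delta\big).
\end{equation}

Let $K$ and $K'$ be the $N\times d^m$ matrices with columns $U_{yv}\psi$ and $\phi_{y,v}$, for $|y|=m-\ell$ and $|v|=\ell$. Let $\mathcal A$ be the set of words $a$ with $q-\ell\le|a|\le q$. A word whose length is between $m-\ell$ and $m$ can be written uniquely as $yx$ with $|y|=m-\ell$. It can also be written uniquely as $aw$ with $a\in\mathcal A$ and $|w|=n$. With these two identifications,
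\[
K'=[U'_aF]_{a\in\mathcal A}\,(\Id_{d^{m-\ell}}\otimes B),
\]
where $F$ is the $N\times d^n$ isometry with columns $(e_w)_{|w|=n}$ and $[\,\cdot\,]$ denotes a block row.

The law of $(U'(s))_s$ is invariant under conjugation. So the law of the singular values of $K'$ is unchanged if $F$ is a uniform isometry independent of $U'$. We can then take $F$ to be the polar part of an $N\times d^n$ matrix $Y$ with independent centered complex Gaussian entries of variance $1/N$. We have
\[
\EE\|Y-F\|_2^2\le\EE\Tr(Y^*Y-\Id)^2=\delta d^n .
\]
Let $K''$ be obtained from $K'$ by replacing $F$ with $Y$. Since $|\mathcal A|\le2d^q$,
\begin{equation}\label{err2}
d^{-m}\,\EE\|K'-K''\|_2^2\le2(\ell+2)^2\delta .
\end{equation}

Now $\cE^m(\psi\psi^*)=d^{-m}KK^*$ and $\|K\|_2^2=d^m$. For any two matrices of the same size,
\[
\|K_1K_1^*-K_2K_2^*\|_1\le\|K_1-K_2\|_2(\|K_1\|_2+\|K_2\|_2).
\]
The bounds \eqref{err1} and \eqref{err2} are arbitrarily small if $\ell$, then $q$, then $N$ are large enough. For such a choice,
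\begin{equation}\label{reduction}
\Big|\EE D_\psi-\frac12\EE\tr|X-\Id|\Big|\le\frac\eta2,\qquad\text{where }X=\frac N{d^m}K''K''^*.
\end{equation}

\subsection{The compound free Poisson limit}

Let $T=Nd^{-m}\,\Id_{d^{m-\ell}}\otimes BB^*$, viewed as a matrix $(T_{aa'})_{a,a'\in\mathcal A}$ with blocks of size $d^n$. The norm of $T$ and the cardinality of $\mathcal A$ are bounded in $N$, and
\[
X=\sum_{a,a'\in\mathcal A}U'_a\,Y\,T_{aa'}\,Y^*\,U'^{*}_{a'} .
\]
For every fixed $j\ge1$ we have
\begin{equation}\label{blocks}
\frac1N\Tr T^j=c^{1-j}\tr G_\ell(\psi)^j+o(1),\qquad\frac1N\Tr\big[(T^j)_{aa'}\big]=o(1)\quad(a\ne a').
\end{equation}
The first relation holds because $B^*B=G_\ell(\psi)$. For the second, the entry $(aw,a'w)$ of $T^j$ vanishes unless $aw$ and $a'w$ have the same first $m-\ell$ letters. If $|a|=|a'|$, this is impossible for large $N$. If $|a|<|a'|$, each of the first $n-\ell$ letters of $w$ must equal a prescribed letter of $a'$ or a prescribed earlier letter of $w$. So at most $d^\ell$ words $w$ contribute.

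We compute the expectation of $\tr X^k$ over $Y$ with Wick's formula. The term of a permutation $\pi$ of $[k]$ is $O(N^{\#\pi+\#(\pi^{-1}\gamma_k)-k-1})$, so only the non-crossing $\pi$ contribute in the limit. Such a partition has a block formed by $j$ consecutive integers. We perform the contractions within this block, using $\EE\,Y^*MY=\tr(M)\Id$ and $\EE\,YMY^*=N^{-1}\Tr(M)\Id$. They replace the corresponding $j$ factors $X$ by
\[
\sum_{a_1,a'_1,\dots,a_j,a'_j\in\mathcal A}U'_{a_1}U'^{*}_{a'_j}\;\frac1N\Tr\big(T_{a_1a'_1}\cdots T_{a_ja'_j}\big)\prod_{i=1}^{j-1}\tr\big(U'^{*}_{a'_i}U'_{a_{i+1}}\big).
\]
We have $\tr(U'^{*}_{a'}U'_a)\to\mathbf 1(a=a')$ in probability. By \eqref{blocks}, the last matrix therefore differs from $c^{1-j}\tr(G_\ell(\psi)^j)\Id$ by an error whose operator norm is bounded and tends to zero in probability. Removing the blocks one at a time, we find
\[
\EE\tr X^k=\sum_{\pi\le\gamma_k}\ \prod_{\text{blocks }S\text{ of }\pi}c^{1-|S|}\tr G_\ell(\psi)^{|S|}+o(1)=\int x^k\,\mathrm d\nu_{c,G_\ell(\psi)}(x)+o(1).
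\]
The matrix $G_\ell(\psi)$ ranges over a fixed compact set, and each $\nu_{c,G}$ has compact support. The method of moments, applied along subsequences, gives
\[
\tfrac12\EE\tr|X-\Id|-\Phi_c(G_\ell(\psi))\longrightarrow0
\]
uniformly. With \eqref{reduction}, this proves \eqref{mean}, hence \eqref{goal} and Proposition \ref{uniform}. \qed

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{worst}]
We may assume that $d^m/N\to c\in[0,\infty]$. Suppose first that $0<c<\infty$. We identify the limit of the possible Gram matrices by the argument of \cite{CFN}. For a Hermitian matrix $H$ of size $d^\ell$,
\[
\max_{\|\psi\|=1}\Tr(HG_\ell(\psi))=\lambda_{\max}\Big(\sum_{v,v'}H_{v'v}U_v^*U_{v'}\Big).
\]
By strong convergence, this tends in probability to $\sup_\xi\Tr(HG_\ell(\xi))$, the supremum being over the unit vectors of $\ell^2(\mathbb F_d)$. These are the support functions of uniformly bounded subsets of a fixed finite-dimensional space. Hence the convex hull of the $G_\ell(\psi)$ converges in probability, for the Hausdorff distance, to the closed convex hull of the $G_\ell(\xi)$. Since $\Phi_c$ is convex and Lipschitz,
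\[
\max_{\|\psi\|=1}\Phi_c(G_\ell(\psi))\longrightarrow f_{d,\ell}(c)\quad\text{in probability.}
\]
Since $f_{d,\ell}(c)$ increases to $f_d(c)$, Proposition \ref{uniform} gives $D(m)\to f_d(c)$ in probability. We conclude by continuity of $f_d$.

If $c=0$, both $D(m)$ and $f_d(d^m/N)$ tend to $1$, by \eqref{easy} and Lemma \ref{profiles}. If $c=\infty$, fix $A>0$ and choose $m'\le m$ with $A\le d^{m'}/N<dA$. The first case and Lemma \ref{profiles} give $D(m)\le D(m')\le3/\sqrt A+o(1)$ in probability. So both quantities tend to $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{times}]
Apply Theorem \ref{diamond} at the times $\lfloor\log_d(c_\epsilon N^2)-\eta\rfloor$ and $\lceil\log_d(c_\epsilon N^2)+\eta\rceil$. The profile is at least $f(c_\epsilon d^{-\eta})>\epsilon$ at the first time and at most $f(c_\epsilon d^{\eta})<\epsilon$ at the second. Since $D_\diamond$ is non-increasing, the bounds on $t_\diamond(\epsilon)$ follow.

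For $t(\epsilon)$, apply Theorem \ref{worst} at the times $\lfloor\log_d(\frac d{d-1}c_\epsilon N)-\eta\rfloor$ and $\lceil\log_d(10N/\epsilon^2)\rceil$. By Lemma \ref{profiles}, the profile is at least $f(c_\epsilon d^{-\eta})>\epsilon$ at the first time and at most $3\epsilon/\sqrt{10}<\epsilon$ at the second.
\end{proof}

\end{document}
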